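# Tree-compositions, linear matroids and parallel algorithms for orientations and dijoins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a crossing submodular function obtained from the rank function of a family of rational subspaces by subtracting a modular function and a constant. Under two sign conditions, and when its base polyhedron is non-empty, we show that its full truncation is again a linear rank function up to a modular term. Tree-compositions thus compute the dimensions in an explicit configuration of subspaces.

We deduce deterministic NC algorithms, for integer costs written in unary, that find a cheapest $k$-edge-connected orientation of a mixed graph, a cheapest dijoin with an optimal packing of directed cuts, and a cheapest feedback arc set of a planar digraph.

*Keywords:* Dijoin, Dilworth truncation, Orientation, Parallel algorithm, Submodular flow, Tree-composition

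## 1. Introduction

A crossing submodular function $b$ with non-empty base polyhedron $B(b)$ can be replaced by a fully submodular function, its full truncation $b^{\downarrow}$, without changing the polyhedron [8,13]. Frank [9] expressed $b^{\downarrow}$ by tree-compositions, and Frank and Király [10] showed how to construct the minimizer without uncrossing. (Definitions are collected in Section 2.)

**Theorem 1.1** ([9,10]). *If $b$ is crossing submodular, $b(V)=0$ and $B(b)\neq\emptyset$, then for $\emptyset\ne Z\subset V$,*
$$b^{\downarrow}(Z)=\min\Big\{\sum_{X\in\mathcal T}b(X):\ \mathcal T\text{ a tree-composition of }Z\Big\}.$$

The full truncation turns the dijoin problem of Lucchesi and Younger [22] and the $k$-edge-connected orientation problem into matroid intersection problems [11]; see [20] for a recent discussion. Sequential polynomial algorithms for both are classical [8,14].

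For parallel computation this reduction is not enough, because matroid intersection with rank oracles needs polynomially many rounds [3]. Explicitly represented linear matroids behave better. Their intersection problem was placed in RNC by Narayanan, Saran and Vazirani [23] and in quasi-NC by Gurjar and Thierauf [18]. Recently Chatterjee, Ghosh, Gurjar, Raj and Thierauf [4] placed its decision version in NC, along with bipartite matching and non-commutative rank.

This raises the question whether the minimum in Theorem 1.1 is a linear rank function. For the analogous minimum over partitions, a theorem of Lovász [21] says that it is. We extend that theorem to tree-compositions.

Let $U_v$ $(v\in V)$ be rational subspaces spanning a space of dimension $R$, and put $r(X):=\dim\sum_{v\in X}U_v$. Let $m\in\mathbb Z^V$ and $k\in\mathbb Z$ satisfy
$$k\ge0\qquad\text{and}\qquad \ell:=\widetilde m(V)+k-R\ge0,$$
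where $\widetilde m(X):=\sum_{v\in X}m(v)$. We call the function
$$b(X):=r(X)-\widetilde m(X)-k\quad(\emptyset\ne X\subset V),\qquad b(\emptyset)=b(V)=0 \tag{1}$$
*representable*. It is crossing submodular. The main example is the in-degree function of a digraph minus $k$.

**Theorem 1.2.** *If $b$ is representable and $B(b)\ne\emptyset$, then there are rational subspaces $W_v$ $(v\in V)$ such that*
$$\dim\sum_{v\in Z}W_v=b^{\downarrow}(Z)+\widetilde m(Z)-\ell|Z|\qquad(Z\subseteq V).$$

These subspaces depend on generic parameters. Nevertheless they lead to a deterministic algorithm.

**Theorem 1.3.** *There is an NC algorithm for the following task. The input is a digraph $D=(V,A)$, costs $c\in\mathbb Z^A$ and a representable function $b$, with the $U_v$ given by bases and $k,m,c$ written in unary.*

*The algorithm decides whether a $0$–$1$ submodular flow confined by $b$ exists. If so, it finds a cheapest one and an integer optimal dual solution. If not, and $B(b)\neq\emptyset$, it finds a set $Z$ and a tree-composition $\mathcal T$ of $Z$ with $\sum_{X\in\mathcal T}b(X)<-\delta_D(Z)$.*

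**Theorem 1.4.** *For non-negative integer costs $c$ written in unary, the following can be found in NC:*

1. *a cheapest $k$-edge-connected orientation of a mixed graph, or the answer that none exists, where $k$ is part of the input;*
2. *a cheapest dijoin of a weakly connected digraph, and a maximum $c$-packing of directed cuts;*
3. *a cheapest feedback arc set of a planar digraph, and a maximum $c$-packing of directed cycles.*

In particular, the orientation of a $2k$-edge-connected graph guaranteed by Nash-Williams [24] can be constructed in NC. For $k=1$ this is due to Atallah [1]. To our knowledge, none of the three problems in Theorem 1.4 was known to be in RNC, even with unit costs.

Section 3 proves Theorem 1.2 by carrying out the two steps of the bi-truncation of [12,13] geometrically. For cubic graphs and $k=1$, the resulting matroids also occur as hyperplane sections of graph curves [15]. Section 4 expresses the optimum as the nullity of a symbolic matrix and evaluates it by the method of [4]. Section 5 finds an optimal flow by adapting the isolation scheme of [7,17]. Section 6 shows that the construction of Frank and Király can be performed in parallel. Section 7 contains the applications.

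## 2. Preliminaries

Throughout, $n=|V|\ge2$, the sign $\subset$ denotes proper inclusion, and $\chi_X$ is the incidence vector of $X$. Digraphs may have parallel arcs. The numbers of arcs entering and leaving $X$ are $\varrho(X)$ and $\delta(X)$.

Two sets *cross* if their intersection, both differences and the complement of their union are non-empty. A function is *crossing submodular* if the submodular inequality holds for crossing pairs. A family is *crossing* if it contains the union and intersection of any two crossing members, and *cross-free* if no two members cross. The base polyhedron of $b$ is
$$B(b):=\{y\in\mathbb R^V:\ \widetilde y(V)=b(V),\ \ \widetilde y(X)\le b(X)\ (X\subset V)\}.$$
A set $X$ is *$b$-tight* for $y\in B(b)$ if $\widetilde y(X)=b(X)$.

We use three standard facts about a fully submodular function [5]. It is determined by its base polyhedron. Its tight sets are closed under union and intersection. A base $y$ maximizes $\pi\cdot y$ exactly when all upper level sets $\{v:\pi(v)\ge\alpha\}$ are tight.

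Let $\emptyset\ne Z\subset V$. Take partitions of $Z$ and of $V-Z$, and a tree on their classes in which every edge is directed from a class of $V-Z$ to a class of $Z$. Each edge determines the union of the classes on the side of its head. These unions form a *tree-composition* $\mathcal T$ of $Z$. For some integer $\Delta$,
$$\sum_{X\in\mathcal T}\chi_X=\chi_Z+\Delta\chi_V. \tag{2}$$

For $x\in\mathbb R^A$, let $\partial x(v)$ be the inflow minus the outflow at $v$. We call $x$ a *submodular flow confined by $b$* if $\partial x\in B(b)$. By Edmonds and Giles [6], the polytope
$$Q:=\{x\in[0,1]^A:\ \partial x\in B(b)\}$$
is integral. The dual of minimizing $c\cdot x$ over $Q$ is to maximize $-\sum_X\eta_Xb(X)-\sum_a\sigma_a$ over $\eta,\sigma\ge0$ subject to
$$c(a)+\sum_{\emptyset\ne X\subset V}\eta_X\big(\chi_X(v)-\chi_X(u)\big)+\sigma_a\ge0\qquad(a=uv\in A). \tag{3}$$

Vector spaces are taken over $\mathbb C$. A statement holds for a *general* vector, matrix or subspace if it holds on a non-empty Zariski open set of them.

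**Lemma 2.1.** *Let $E_v$ $(v\in V)$ be subspaces of dimension at least $k$, with rank function $p$, and let $S$ be a general subspace of codimension $k$. Then*
$$\dim\sum_{v\in X}(E_v\cap S)=\min\Big\{\sum_i\big(p(X_i)-k\big):\ \{X_i\}\text{ a partition of }X\Big\}.$$

**Proof.** The case $k=0$ is trivial, and $k=1$ is the theorem of Lovász [21] (see also [28, Theorem 3.2]). Apply that theorem $k$ times. Before each application the subspaces are non-zero. The $(j+1)$-st application gives the minimum of
$$\sum_{X'\in\mathcal P'}\big(p(X')-j\big)-|\mathcal P|$$
over partitions $\mathcal P$ of $X$ and their refinements $\mathcal P'$. For given $\mathcal P'$, the best choice is $\mathcal P=\mathcal P'$. The subspaces $S$ satisfying the formula therefore form a dense constructible set, which contains a non-empty open set. □

**Lemma 2.2.** *Let $E_v$ have dimension $h(v)$, and let $Y$ be the kernel of a linear map defined on $\bigoplus_vE_v$. Let $p$ be the rank function of the images of the $E_v$. Let $F_v\subseteq Y^*$ consist of the functionals depending only on the $v$-component, and let $q$ be the rank function of the $F_v$. Then*
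$$q(X)=\widetilde h(X)+p(V-X)-p(V)\qquad\text{and}\qquad B(q)=h-B(p).$$

**Proof.** The value $q(X)$ is the dimension of the projection of $Y$ onto the components in $X$. The kernel of this projection has dimension $\widetilde h(V-X)-p(V-X)$, while $\dim Y=\widetilde h(V)-p(V)$. This proves the first identity. The second follows by complementing the sets in the defining inequalities. □

An NC algorithm is deterministic and runs in polylogarithmic time on polynomially many processors. Connected components, shortest paths in unweighted graphs, and ranks of rational matrices [2] can be computed in NC.

## 3. Representing the full truncation of $b$

Let $b$ be given by (1), with $B(b)\neq\emptyset$, and put $h(v):=\dim U_v-k$. The construction has two steps.

First take a general subspace $S$ of codimension $k$, and put
$$U'_v:=U_v\cap S,\qquad Y:=\Big\{(u_v)\in\bigoplus_vU'_v:\ \sum_vu_v=0\Big\}.$$
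Then take a general $\ell$-dimensional subspace $Y_0$ of $Y$. Let $N_v\subseteq U'_v$ be its projection onto the $v$-component, and put
$$N:=\sum_vN_v,\qquad W:=S/N,\qquad W_v:=(U'_v+N)/N.$$
Let $r^*$ be the rank function of the $W_v$.

**Theorem 3.1.** *If $B(b)\ne\emptyset$, then the construction is well defined, $\dim U'_v=h(v)$, $\sum_vU'_v=S$, $\dim N=(n-1)\ell$, and*
$$B(r^*)=B(b)+m-\ell\chi_V.$$

**Proof.** Put $B:=B(b)+m$. Thus $y\in B$ means that $\widetilde y(V)=R-k+\ell$ and $\widetilde y(X)\le r(X)-k$ for $\emptyset\ne X\subset V$. The inequalities for $V-v$ and $\{v\}$ give
$$\ell\le y(v)\le h(v)\qquad(y\in B). \tag{4}$$
Hence $\dim U_v\ge k$, and Lemma 2.1 gives the rank function $r_1$ of the $U'_v$. In particular $\dim U'_v=h(v)$.

**Claim 3.2.** *We have $r_1(V)=R-k$ and*
$$B=\{y:\ \widetilde y(V)=r_1(V)+\ell,\ \ \widetilde y(X)\le r_1(X)\ (X\subset V)\}.$$

**Proof.** Take $y\in B$. A partition of $V$ with at least two classes has $\sum_i(r(X_i)-k)\ge\widetilde y(V)\ge R-k$, and the trivial partition gives $R-k$. For $\emptyset\ne X\subset V$, the inequality $\widetilde y(X)\le r_1(X)$ is a sum of defining inequalities of $B$, and it implies $\widetilde y(X)\le r(X)-k$. □

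So the $U'_v$ span $S$. Apply Lemma 2.2 to the summation map $\bigoplus_vU'_v\to S$. We obtain subspaces $F_v\subseteq Y^*$ with rank function $r_2(X)=\widetilde h(X)+r_1(V-X)-r_1(V)$. By Claim 3.2,
$$h-B=\{y':\ \widetilde{y'}(V)=r_2(V)-\ell,\ \ \widetilde{y'}(X)\le r_2(X)-\ell\ \ (\emptyset\ne X\subseteq V)\}. \tag{5}$$
This set is non-empty, and its elements are non-negative by (4). Hence $\dim F_v\ge\ell$, and in particular $Y_0$ exists.

The annihilator $Y_0^\perp$ is a general subspace of codimension $\ell$ in $Y^*$. By Lemma 2.1, the subspaces $F_v\cap Y_0^\perp$ have rank function
$$r_3(X)=\min\Big\{\sum_i\big(r_2(X_i)-\ell\big):\ \{X_i\}\text{ a partition of }X\Big\}.$$
The inequalities in (5) are equivalent to $\widetilde{y'}\le r_3$. As (5) is non-empty, $r_3(V)=r_2(V)-\ell$. Therefore
$$h-B=B(r_3). \tag{6}$$

The restrictions to $Y_0$ of the functionals in $F_v$ form the dual space of $N_v$. Thus $\dim N_v=r_2(\{v\})-r_3(\{v\})=\ell$.

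Now consider the summation map $\bigoplus_vU'_v/N_v\to W$. Its kernel is the image of $Y$, since a tuple with sum in $N$ can be corrected by elements of the $N_v$ to have sum zero. The functionals on this kernel that depend only on the $v$-component pull back precisely to $F_v\cap Y_0^\perp$. Lemma 2.2 therefore gives
$$B(r_3)=h-\ell\chi_V-B(r^*).$$
Comparison with (6) yields $B(r^*)=B-\ell\chi_V$. Finally, $\dim W=r^*(V)=R-k+\ell-n\ell$, so $\dim N=(n-1)\ell$. □

**Proof of Theorem 1.2.** Rational subspaces are Zariski dense, so $S$ and then $Y_0$ can be chosen rational. By Theorem 3.1, the two sides of the required identity are fully submodular functions with the same base polyhedron. □

## 4. Computing the optimum value

A *pencil* is a matrix $M(\xi)=M_0+\sum_{i=1}^s\xi_iM_i$ with rational matrices $M_i$. Let $\nu(M)$ be the least dimension of $\ker M(\xi)$ over $\xi\in\mathbb C^s$; it is attained for general $\xi$. We call $M$ *stable* if, for every $d$ and all $d\times d$ matrices $\Xi_i$,
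$$\dim\ker\Big(M_0\otimes I_d+\sum_{i=1}^sM_i\otimes\Xi_i\Big)\ge d\,\nu(M).$$

Let $C$ be the largest absolute value of a cost (zero if $A=\emptyset$), and put $T:=2C|A|+1$.

**Lemma 4.1.** *From the input of Theorem 1.3 with $B(b)\ne\emptyset$, one can construct in NC a stable pencil $M$ with the following property. If $Q=\emptyset$, then $\nu(M)\ge T$. Otherwise $\nu(M)=C|A|+\min_{x\in Q}c\cdot x<T$.*

**Proof.** Adding a new private coordinate to $U_v$ and increasing $m(v)$ by one changes neither $b$ nor $\ell$. So we may assume $m(v)\ge\ell+\delta_D(v)$ for every $v$.

For each arc $a=uv$, create a *token* that may be placed on $u$ at price $C$, or on $v$ at price $C+c(a)$. For each node $v$, create $m(v)-\ell-\delta_D(v)$ further tokens that may be placed only on $v$, at price zero. Write $c(e,v)$ for the price of placing token $e$ on $v$. There are $\widetilde m(V)-n\ell=\dim W$ tokens.

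A placement of some of the tokens is *admissible* if every set $X$ receives at most $r^*(X)$ of them. Its *value* is its total price plus $T$ times the number of unplaced tokens. Let $\nu$ be the least value of an admissible placement.

A placement of all tokens corresponds to a vector $x\in\{0,1\}^A$, where $x(a)=1$ if the token of $a$ is on its head. It puts $m(v)-\ell+\partial x(v)$ tokens on $v$ and has value $C|A|+c\cdot x<T$. By Theorem 3.1 it is admissible exactly when $x\in Q$. It therefore suffices to construct a stable pencil with $\nu(M)=\nu$.

Fix $v_0\in V$ and put $O:=\mathbb C[t]/(t^T)$. We set up a homogeneous linear system with unknowns

- $\lambda_e\in O$ for each token $e$;
- $q_v\in U_v\otimes O$ for each $v\in V$;
- $u^w=(u^w_v)_{v\in V}\in(\bigoplus_vU_v)\otimes O$ for each $w\in V-v_0$.

The parameters $\xi$ are the entries of linear maps
$$H:\mathbb C^R\to\mathbb C^k,\qquad K:\bigoplus_vU_v\to\mathbb C^{\widetilde h(V)-R+k-\ell},\qquad L_v:U_v\to\mathbb C^{h(v)},$$
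and of vectors $\gamma_{e,v}\in\mathbb C^{h(v)}$, one for each permitted pair $(e,v)$. The equations are
$$Hu^w_v=0\ \ (v\in V),\qquad \sum_vu^w_v=0,\qquad Ku^w=0\qquad(w\neq v_0), \tag{7}$$
$$Hq_v=0,\qquad L_vq_v=\sum_et^{c(e,v)}\lambda_e\gamma_{e,v}\qquad(v\in V), \tag{8}$$
$$\sum_vq_v+\sum_{w\ne v_0}u^w_w=0. \tag{9}$$
Expand them in the given bases of the $U_v$ and in powers of $t$. The coefficient matrix is a pencil $M$ of polynomial size, whose entries can be written down in parallel.

**Claim 4.2.** $\nu(M)=\nu$.

**Proof.** Choose $H$, $K$, the $L_v$ and the $\gamma_{e,v}$ successively, each general. Such choices are Zariski dense, so it is enough to show that they give a solution space of dimension $\nu$.

Take $S=\ker H$. Then $\dim Y=\widetilde h(V)-R+k$, so $Y_0=Y\cap\ker K$ is a general $\ell$-dimensional subspace of $Y$. Equations (7) say that $u^w\in Y_0\otimes O$.

The map $(u^w)\mapsto\sum_{w\ne v_0}u^w_w$ sends $Y_0^{\,n-1}$ onto $N$, because $N_{v_0}\subseteq\sum_{w\neq v_0}N_w$. It is bijective since $\dim N=(n-1)\ell$.

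Each $L_v$ is bijective on $U'_v$. Hence (8) says that $q_v=\sum_et^{c(e,v)}\lambda_ep_{e,v}$, where the $p_{e,v}$ are general vectors of $U'_v$. Let $\bar p_{e,v}$ be their images in $W_v$. The solution space is thus isomorphic to the kernel, over $O$, of the square matrix $\Gamma(t)$ whose column $e$ is $\sum_vt^{c(e,v)}\bar p_{e,v}$.

Let $\alpha_1\le\alpha_2\le\cdots\le\infty$ be the exponents in the Smith form of $\Gamma(t)$ over $\mathbb C[[t]]$. The kernel has complex dimension
$$\sum_i\min(\alpha_i,T)=\min_j\big(\alpha_1+\dots+\alpha_j+T(\dim W-j)\big). \tag{10}$$
Here $\alpha_1+\dots+\alpha_j$ is the least order in $t$ of a $j\times j$ minor.

A minor on a set $J$ of columns expands into one term for each placement of the tokens in $J$. Different placements use different sets of vectors $\bar p_{e,v}$, so their terms do not cancel for general vectors. By Rado's theorem [26], the vectors of a placement are independent exactly when the placement is admissible. Hence $\alpha_1+\dots+\alpha_j$ is the least price of an admissible placement of $j$ tokens, and (10) equals $\nu$. □

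It remains to prove stability. Replace every parameter by a $d\times d$ matrix. The result is exactly the system (7)–(9) for the data $U_v\otimes\mathbb C^d$, $dm$, $dk$, $d\ell$, with $d$ copies of each token and with the same prices and the same $T$.

For these data the base polyhedron is $dB(b)$, so the rank function in Theorem 3.1 is $dr^*$. The proof of Claim 4.2 did not use the particular value of $T$. Hence the solution space always has dimension at least the least value $\nu_d$ of an admissible placement of the copied tokens.

Dividing such a placement by $d$ gives a fractional admissible placement of the original tokens. The fractional admissible placements form the intersection of two integer polymatroids on the set of permitted pairs. This intersection is integral by Edmonds' theorem [5], so $\nu_d\ge d\nu$. □

The next lemma is a case of the non-commutative rank theorem of [4]. For completeness we give a direct proof by the Wronskian method introduced there; see also [19].

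**Lemma 4.3.** *For a stable pencil $M$, the number $\nu(M)$ can be computed in NC.*

**Proof.** Let $M$ have $p$ rows and $q$ columns, and put
$$\nu:=\nu(M),\qquad g:=2(s+2)q,\qquad d:=g\big(p+(s+2)q\big)+1.$$
Let $\alpha,\alpha_0,\dots,\alpha_s,\beta,\beta_0,\dots,\beta_s,\beta'$ be the integers $1,\dots,2s+5$. Write $F(\alpha)$ for the space of rational functions of $\zeta$ spanned by $(\zeta-\alpha)^{-1},\dots,(\zeta-\alpha)^{-d}$.

Let $\Lambda$ be the space of tuples $f\in F(\alpha)^q$, $f_i\in F(\alpha_i)^q$ $(0\le i\le s)$ such that

- $f-f_i$ vanishes to order at least $d$ at $\beta_i$, for each $i$;
- $\sum_{i=0}^sM_if_i$ vanishes to order at least $d$ at $\beta$.

This is a rational linear system of polynomial size, so $\dim\Lambda$ can be computed in NC. We show that $\nu=\lfloor\dim\Lambda/d\rfloor$.

*Lower bound.* The system has the form
$$(I\otimes X_i)f=(I\otimes Y_i)f_i\quad(0\le i\le s),\qquad \sum_i(M_i\otimes Z_i)f_i=0$$
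for certain $d\times d$ matrices $X_i,Y_i,Z_i$. Its nullity is at least the nullity for general matrices. General matrices are invertible, and elimination of the $f_i$ leaves $\sum_iM_i\otimes Z_iY_i^{-1}X_i$. Multiply by $I\otimes(Z_0Y_0^{-1}X_0)^{-1}$. Stability now gives $\dim\Lambda\ge d\nu$.

*Upper bound.* Choose $\xi$ with $\dim\ker M(\xi)=\nu$, and a $\nu\times q$ matrix $M'$ that is injective on this kernel. Raise all the required orders of vanishing to $d+g$, and also require $M'f$ to vanish to order $d+g$ at $\beta'$. This adds at most
$$g\big((s+1)q+p\big)+\nu(d+g)<d(\nu+1)$$
linear conditions. So it suffices to show that no non-zero tuple satisfies them.

Suppose one does. Let $E,E_i\subseteq\mathbb C^q$ be the spans of the coefficient vectors of $f,f_i$. The poles are distinct, so the coordinate functions of $f,f_0,\dots,f_s$ span a space $\mathcal W$ of dimension
$$\omega=\dim E+\sum_i\dim E_i,\qquad 1\le\omega\le g/2.$$
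The coordinates of $f-f_i$, of $\sum_iM_if_i$ and of $M'f$ span subspaces of $\mathcal W$ of dimensions $\dim(E+E_i)$, $\dim\sum_iM_iE_i$ and $\dim M'E$, respectively. These dimensions add up to at least $\omega$. Indeed, with $E^\circ:=E\cap\bigcap_iE_i$,
$$\sum_i\dim(E+E_i)\ge\sum_i\dim E_i+\dim E-\dim E^\circ,$$
$$\dim\sum_iM_iE_i+\dim M'E\ge\dim M(\xi)E^\circ+\dim M'E^\circ\ge\dim E^\circ.$$

The Wronskian of a basis of $\mathcal W$ is a non-zero rational function, independent of the basis up to a constant factor. A basis adapted to the poles shows that the Wronskian has at most $\omega(d+\omega-1)$ poles, counted with multiplicity.

If $j$ independent members of $\mathcal W$ vanish to order $d+g$ at one of the points $\beta,\beta_i,\beta'$, then the Wronskian vanishes there to order at least $j(d+g-\omega+1)$. It therefore has at least $\omega(d+g-\omega+1)$ finite zeros, which exceeds its number of poles. This is impossible, since it tends to zero at infinity. □

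The two lemmas give the following.

**Theorem 4.4.** *For an input of Theorem 1.3 with $B(b)\ne\emptyset$, one can decide in NC whether $Q$ is empty, and compute $\min_{x\in Q}c\cdot x$ if it is not.* □

## 5. Finding an optimal flow

In this section we assume $B(b)\ne\emptyset$. Fix $v_0\in V$. Between $v_0$ and each other node, add $R+k+\sum_v|m(v)|+1$ *penalty arcs* in each direction, each of cost $1+\sum_a|c(a)|$. Within this section, $A$ and $Q$ refer to the extended digraph.

An integer optimal flow uses a penalty arc exactly when the original problem is infeasible. Moreover, for any costs $c$, the convex piecewise linear function
$$\varphi(w):=\min\{c\cdot x:\ x\in[0,1]^A,\ \partial x+w\in B(b)\}$$
is finite at $0$ and at every $\chi_v-\chi_{v_0}$.

Call $\pi\in\mathbb R^V$ an *optimal potential* if it is a subgradient of $\varphi$ at $0$. Equivalently,
$$\varphi(0)=\min\{c\cdot x+\pi\cdot(\partial x-y):\ x\in[0,1]^A,\ y\in B(b)\}. \tag{11}$$
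Put $c_\pi(uv):=c(uv)+\pi(v)-\pi(u)$. By (11), a flow $x\in Q$ and a potential $\pi$ are both optimal if and only if

- **(P1)** $x(a)=0$ whenever $c_\pi(a)>0$, and $x(a)=1$ whenever $c_\pi(a)<0$;
- **(P2)** every upper level set of $\pi$ is $b^\downarrow$-tight for $\partial x$.

**Lemma 5.1.** *For integer costs in unary, $\pi(v):=\varphi(\chi_v-\chi_{v_0})-\varphi(0)$ is an integer optimal potential, and it can be computed in NC.*

**Proof.** Fix an optimal $x$. Condition (P2) says that $\pi(u)\le\pi(v)$ whenever $v$ lies in the smallest tight set containing $u$. So (P1) and (P2) are bounds on differences of coordinates of $\pi$. The optimal potentials are therefore closed under pointwise maximum and under adding constants.

Add one more arc $v_0v$ of cost zero, and apply the integrality theorem of Edmonds and Giles. It shows that $\varphi$ is linear on the segment from $0$ to $\chi_v-\chi_{v_0}$. Thus $\pi(v)$ is the directional derivative along this segment, which equals the maximum of $\pi'(v)$ over optimal potentials $\pi'$ with $\pi'(v_0)=0$. Hence $\pi$ is a pointwise maximum of optimal potentials.

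Finally, $\varphi(w)$ is computed by Theorem 4.4 with $m+w$ in place of $m$. □

We now make the optimum unique by repeatedly doubling the girth of an auxiliary graph. This scheme comes from Fenner, Gurjar and Thierauf [7] and Goldwasser and Grossman [17]. Ghosh, Gurjar and Raj [16] developed it for matroid intersection. Potentials allow a short treatment here.

**Lemma 5.2.** *An integer optimal flow can be found in NC.*

**Proof.** We construct costs $c_0=c,c_1,\dots$ whose optimal faces in $Q$ satisfy $\Phi_0\supseteq\Phi_1\supseteq\cdots$. Let $\pi_i$ be the optimal potential for $c_i$ given by Lemma 5.1.

Define a digraph $G_i$ as follows. Keep the arcs $a$ with $(c_j)_{\pi_j}(a)=0$ for all $j\le i$, and identify two nodes if each of $\pi_0,\dots,\pi_i$ takes equal values on them. Loops and parallel arcs are retained. Cycles are taken in the undirected sense, and their costs are signed sums. Every cycle of $G_i$ has $c_i$-cost zero.

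**Claim 5.3.** *If $x,x'\in\Phi_i$, then $x-x'$ is a circulation in $G_i$.*

**Proof.** By (P1), the two flows agree outside $G_i$. By (P2), the upper level sets of $\pi_0,\dots,\pi_i$ are tight for both $\partial x$ and $\partial x'$, and so are their unions and intersections. Each node of $G_i$, viewed as a subset of $V$, is the difference of two nested sets of this kind. □

We maintain that $G_i$ has girth at least $g:=2^i$, which is trivial for $i=0$.

A cycle of length less than $2g$ can be divided, by at most four of its arcs, into paths of length less than $g/2$. Each of these is the unique shortest path between its ends. So there are $O(|A|^4)$ such cycles, and they can be listed in NC.

Number the arcs $a_1,a_2,\dots$. Under the weights $2^j$, each listed cycle has a non-zero signed weight with $O(|A|)$ bits. Only polynomially many primes divide any of these numbers. Testing primes in parallel, we find a polynomially bounded prime $p$ that divides none. Then every listed cycle has non-zero weight under $w(a_j):=2^j\bmod p$.

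To keep the costs polynomially bounded, let $\hat\pi_i:V\to\{0,\dots,n-1\}$ have the same upper level sets as $\pi_i$. For $a=uv$ put
$$\hat c_i(a):=\operatorname{sgn}\big((c_i)_{\pi_i}(a)\big)-\hat\pi_i(v)+\hat\pi_i(u).$$
Conditions (P1) and (P2) are the same for $(\hat c_i,\hat\pi_i)$ as for $(c_i,\pi_i)$. Thus $\hat c_i$ also has optimal face $\Phi_i$. Every cycle of $G_i$ has $\hat c_i$-cost zero. Set
$$c_{i+1}:=\Big(1+\sum_aw(a)\Big)\hat c_i+w.$$
These costs are bounded by a polynomial independent of $i$. Since $Q$ is integral, $\Phi_{i+1}\subseteq\Phi_i$.

Suppose $G_{i+1}$ has a cycle of length less than $2g$. In $G_i$ its arcs form a closed trail, which must be a single cycle because $G_i$ has girth at least $g$. Both its $c_{i+1}$-cost and its $\hat c_i$-cost are zero. So its $w$-weight is zero, a contradiction.

After $O(\log|A|)$ rounds $G_i$ is a forest. By Claim 5.3, $\Phi_i$ is then a single integer point $x$. Its coordinates are
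$$x(a)=\min_{x'\in Q}(2c_i+\chi_a)\cdot x'-2\min_{x'\in Q}c_i\cdot x',$$
and Theorem 4.4 computes them in parallel. □

## 6. Finding tree-compositions

A *$z\bar s$-set* contains $z$ and avoids $s$. A family is *$Z$-separating* if it has a $z\bar s$-set for all $z\in Z$ and $s\in V-Z$. In a crossing $Z$-separating family, each such pair has a smallest $z\bar s$-set $M_{z\bar s}$.

**Theorem 6.1** (Frank and Király [10, Theorems 3.1 and 3.3]). *Let $\emptyset\neq Z\subset V$, and let $\mathcal F$ be a crossing $Z$-separating family. For each $s\in V-Z$, take the components meeting $Z$ of the hypergraph $\{M_{z\bar s}:z\in Z\}$. All these components together form a cross-free $Z$-separating subfamily $\mathcal Z$ of $\mathcal F$. Every inclusionwise minimal cross-free $Z$-separating family is a tree-composition of $Z$.* □

**Lemma 6.2.** *Let $b$ be given as in Theorem 1.3, and let $y\in\mathbb Z^V$ be given in unary with $\widetilde y(V)=0$. One can test in NC whether $y\in B(b)$. If it is, and a given set $\emptyset\ne Z\subset V$ is $b^\downarrow$-tight for $y$, then one can find in NC a tree-composition of $Z$ consisting of $b$-tight sets.*

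**Proof.** Membership in $B(r)$ can be tested by Theorem 4.4, using $k=\ell=0$ and no arcs; here the base polyhedron is always non-empty. For distinct $z,s$ put
$$y_{zs}:=y+m+k\chi_z-\ell\chi_s.$$
Its coordinates sum to $R$. On a $z\bar s$-set $X$, the inequality $\widetilde y_{zs}(X)\le r(X)$ is the same as $\widetilde y(X)\le b(X)$. On any other non-empty proper set it follows from $\widetilde y(X)\le b(X)$. Hence $y\in B(b)$ if and only if all the vectors $y_{zs}$ lie in $B(r)$.

Now let $Z$ be as stated. The non-empty proper $b$-tight sets form a crossing family $\mathcal F$. As in [10], it is $Z$-separating. Otherwise some $y+\varepsilon(\chi_z-\chi_s)$ would lie in $B(b)$ and exceed $b^\downarrow$ on $Z$.

The set $M_{z\bar s}$ is $r$-tight for $y_{zs}$. The smallest $r$-tight set containing $z$ therefore avoids $s$, and so equals $M_{z\bar s}$. Consequently,
$$u\in M_{z\bar s}\iff y_{zs}+\chi_z-\chi_u\in B(r).$$
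We can thus compute all the sets $M_{z\bar s}$, and then the family $\mathcal Z$ of Theorem 6.1, in NC.

Two parallel passes make the family minimal. For each pair $(z,s)$, the $z\bar s$-sets of $\mathcal Z$ form a chain. Let $\mathcal Z_1$ consist of the largest members of these chains. Let $\mathcal T$ consist of the smallest $z\bar s$-sets of $\mathcal Z_1$, over all pairs. Both families are $Z$-separating.

Each $X\in\mathcal T$ is the largest $z'\bar s$-set of $\mathcal Z$ for some pair $(z',s)$, and the smallest $z\bar s'$-set of $\mathcal Z_1$ for some pair $(z,s')$. Another $z\bar s$-set of $\mathcal T$ could be neither larger nor smaller than $X$. So $X$ is the only one, and $\mathcal T$ is minimal. By Theorem 6.1 it is a tree-composition. □

**Proof of Theorem 1.3.** Run the algorithm of Section 5, stopping if a step is undefined or exceeds its resource bound. Use Lemma 6.2 to test whether the output is a $0$–$1$ vector $x$ with $\partial x\in B(b)$. This succeeds exactly when $B(b)\ne\emptyset$. On failure, report that no flow exists.

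Otherwise compute the potential $\pi$ of Lemma 5.1. Up to an additive constant, $\pi=\sum_i\mu_i\chi_{Z_i}$, where the $Z_i$ are its non-empty proper upper level sets and the $\mu_i$ are positive integers. Apply Lemma 6.2 to $y=\partial x$ and each $Z_i$, obtaining tree-compositions $\mathcal T_i$. By (2),
$$\sum_{X\in\mathcal T_i}b(X)=\widetilde y(Z_i)=b^\downarrow(Z_i).$$

*Case 1: $x$ uses no penalty arc.* Then $x$ is optimal for the original problem. Put
$$\eta_X:=\sum_{i:\,X\in\mathcal T_i}\mu_i,\qquad\sigma_a:=\max\{0,-c_\pi(a)\}.$$
By (2), $\sum_X\eta_X\chi_X$ differs from $\pi$ by a constant, so (3) holds. All sets with $\eta_X>0$ are tight, and (P1) gives the remaining complementary slackness conditions.

*Case 2: $x$ uses a penalty arc.* The original problem is infeasible. Let $C^+$ be the sum of the positive original costs; then $\varphi(0)>C^+$. Restricting the minimum in (11) to vectors that vanish on the penalty arcs gives
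$$\varphi(0)\le C^++\sum_i\mu_i\big(-\delta_D(Z_i)-b^\downarrow(Z_i)\big),$$
where $D$ is the original digraph. Hence $b^\downarrow(Z_i)<-\delta_D(Z_i)$ for some $i$, and we return $Z_i$ and $\mathcal T_i$. □

## 7. Orientations and dijoins

A digraph is *$k$-edge-connected* if $\varrho(X)\ge k$ for all $\emptyset\ne X\subset V$. If $\varrho(X)=0$ for such a set, the arcs leaving $X$ form a *directed cut*. A *dijoin* is an arc set meeting all directed cuts, and a *feedback arc set* is one meeting all directed cycles. A *$c$-packing* is a family, with repetitions allowed, that uses each arc $a$ at most $c(a)$ times.

**Lemma 7.1.** *For every digraph and integer $k\ge0$, the function equal to $\varrho(X)-k$ on non-empty proper sets, and to zero on $\emptyset$ and $V$, is representable.*

**Proof.** Take one coordinate for each arc, and let $U_v$ be spanned by the coordinates of the arcs incident with $v$. Then $r(X)$ counts the arcs with an end in $X$, so $r(X)=\sum_{v\in X}\delta(v)+\varrho(X)$. Take $m(v):=\delta(v)$, which gives $\ell=k$. □

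**Proof of Theorem 1.4.** We use the standard formulations as submodular flows [6,8].

*Orientations.* We may assume that $k$ is at most the total number of edges and arcs. Orient the undirected edges arbitrarily to obtain a digraph $D$, and let $D'$ be its union with the directed part of the mixed graph. Reversing the arcs of $D$ selected by $x\in\{0,1\}^A$ changes the in-degree of $X$ to $\varrho_{D'}(X)-\widetilde{\partial x}(X)$.

The required orientations thus correspond to the $0$–$1$ submodular flows confined by $b=\varrho_{D'}-k$. Give each arc the change in cost caused by its reversal, and apply Lemma 7.1 and Theorem 1.3.

*Dijoins.* Let $G$ be the given digraph, and obtain $D$ by doubling every arc. Put $b:=4\varrho_G-1$ on non-empty proper sets. This function is representable by Lemma 7.1.

If $\varrho_G(X)\ge1$, then $\widetilde{\partial x}(X)\le2\varrho_G(X)<b(X)$, so the constraint for $X$ always holds and is never tight. If $\varrho_G(X)=0$, the constraint says that $x$ meets the directed cut leaving $X$. Hence an optimal flow yields a cheapest dijoin.

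By complementary slackness, the dual solution $\eta$ is supported on directed cuts. Some optimal flow leaves one copy of each arc unused, and $\sigma$ vanishes on those copies. By (3), $\eta$ is then a $c$-packing. Its size is at least the dual objective value, which is the cost of the dijoin. So the packing is maximum.

*Planar digraphs.* Embed each weak component in the plane, which can be done in NC [27], and form the dual digraph. Its dijoins correspond to the feedback arc sets of the component. Each of its directed cuts corresponds to a non-empty arc-disjoint union of directed cycles, from which a shortest path computation extracts one cycle. Part 2 now gives a feedback arc set and a $c$-packing of directed cycles of equal value. □

**Remark.** If the underlying graph of the mixed graph is $2k$-edge-connected, then $B(b)\neq\emptyset$. Indeed, the vector $y(v)=(\varrho_{D'}(v)-\delta_{D'}(v))/2$ belongs to it. So whenever such a mixed graph has no $k$-edge-connected orientation, Theorem 1.3 finds a tree-composition obstacle in NC. This is the obstacle that was computed sequentially in [10].
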